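# Structural SVMs Can Need Far Fewer Examples than Converged Perceptron and MIRA: Worst-Case Bounds for Sequence Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural SVMs (SSVMs) trained by dual coordinate descent have been reported to be more accurate than structured Perceptron and MIRA with the same features. Existing mistake bounds and margin bounds do not say whether such a gap can be large, or what would cause it.

We answer both questions in the worst case, for separable sequence labeling with a constant target for the per-token error. Let $N$ be the sentence length, and let $\kappa$ be the squared ratio of the feature radius to the margin demanded of a completely wrong labeling. A suitably regularized L2-loss SSVM needs $\Theta(\kappa)$ examples. Perceptron and 1-best MIRA, run to convergence, need $\tilde\Theta(\kappa N^2)$ once $\kappa$ exceeds a constant. A large margin accounts for only one of the two factors of $N$. For infinitely many $N$, and all $\kappa$ above a threshold of size $N^{o(1)}$, the loss-augmented Perceptron can attain $1-o(1)$ of the maximum margin and still need $\kappa N^{1-o(1)}$ examples. This nearly matches the known upper bound for large margin models. The remaining factor comes from solving the SSVM accurately.

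## 1 Introduction

Structured Perceptron (Collins, 2002), MIRA (Crammer et al., 2005) and the structural SVM (Taskar et al., 2004; Tsochantaridis et al., 2004) learn the same linear models, and the first two are easier to run. Chang and Yih (2013) made the SSVM similarly cheap in practice with a dual coordinate descent (DCD) algorithm for its L2-loss version. After the same number of passes, their models were more accurate than those of Perceptron and MIRA on all four of their benchmarks.

Theory for binary classification does not predict such an advantage. On separable data, the SVM, the converged Perceptron and any separator with nearly maximum margin have the same worst-case sample complexity up to logarithms. Precise optimization is accordingly thought to add little to test accuracy (Bottou and Bousquet, 2008).

In this paper, we show that these three learners are polynomially far apart in sequence labeling. Table 1 summarizes the results.

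| Learner | Necessary | Sufficient |
|---|---|---|
| L2-loss SSVM, suitably regularized and accurately solved | $\Omega(\kappa)$ | $O(\kappa)$ |
| Worst zero-loss model with at least half the maximum margin | $\kappa N^{1-o(1)}$ | $\tilde O(\kappa N)$ |
| Perceptron or 1-best MIRA, run to convergence | $\Omega(\kappa N^2)$ | $\tilde O(\kappa N^2)$ |

Table 1: Worst-case number of sentences for expected token error $1/5$ on separable first-order tasks with at most three labels. The second lower bound holds for infinitely many $N$ and for $\kappa$ above an $N^{o(1)}$ threshold. The third holds for $N\ge32$ and $\kappa\ge128$. $\tilde O$ hides logarithms of $\kappa$ and $N$.

Our main contributions are the last two lower bounds. First, we show that Perceptron and MIRA can overfit noise-free data in their later passes, with or without averaging. Second, we show that the factor $\log|\mathcal Y|=\Theta(N)$ in margin bounds is necessary up to $N^{o(1)}$, even for a three-label chain with indicator features. Third, we show that a standard online algorithm that enforces the margin can be led to such a bad model. On one task its SSVM objective is within a factor $1+o(1)$ of the optimum and its test error is at least $1/3$, while the optimum has error at most $N^{-1/2+o(1)}$.

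The upper bounds use known techniques. They also show that one DCD pass over reserved examples protects an inaccurate dual solution. Our lower bounds use constructed tasks, and we do not claim that their mechanisms occur on any particular benchmark.

Sec. 2 gives notation and reviews earlier work. Sec. 3 bounds the test error of SSVM solutions. Sec. 4 proves the separations, and Sec. 5 concludes.

## 2 Background and Related Work

A sentence $\mathbf x$ has $N$ positions, each taking one of $k$ labels, and all $k^N$ labelings are allowed. Features are real-valued and first-order: $\Phi(\mathbf x,\mathbf y)=\sum_t\phi_t(\mathbf x,y_{t-1},y_t)$. We write $\Phi_{\mathbf y,\mathbf y'}(\mathbf x)=\Phi(\mathbf x,\mathbf y)-\Phi(\mathbf x,\mathbf y')$, and $\Delta$ is the Hamming distance. For an example $(\mathbf x,\mathbf y)$, *decoding* and *loss-augmented inference* compute

$$\hat{\mathbf y}=\arg\max_{\mathbf y'}\ \mathbf w^T\Phi(\mathbf x,\mathbf y'),\tag{1}$$

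$$\bar{\mathbf y}=\arg\max_{\mathbf y'}\ \big[\mathbf w^T\Phi(\mathbf x,\mathbf y')+\Delta(\mathbf y,\mathbf y')\big].\tag{2}$$

Ties go to the lexicographically first labeling.

A *task* is a feature map together with a distribution over examples. The training set consists of $l$ independent draws. The test error is $\mathrm{err}(\mathbf w)=\mathbb E\,\Delta(\mathbf y,\hat{\mathbf y})/N$.

Every task in this paper is *separable*. This means that there are bounds $R,B$ and a vector $\mathbf u$ with $\|\mathbf u\|\le B$ such that, for all examples and all $\mathbf y'$,

$$\|\Phi_{\mathbf y,\mathbf y'}(\mathbf x)\|\le R,\qquad \mathbf u^T\Phi_{\mathbf y,\mathbf y'}(\mathbf x)\ge\Delta(\mathbf y,\mathbf y').$$

We call $\mathbf u$ a separator and $\kappa=R^2B^2/N^2$ the *complexity* of the task.

### 2.1 Perceptron and MIRA

The online algorithms start from $\mathbf w=0$ and visit each training example once per epoch. The order may change between epochs.

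**Structured Perceptron** If $\hat{\mathbf y}\ne\mathbf y$, the algorithm adds $\Phi_{\mathbf y,\hat{\mathbf y}}(\mathbf x)$ to $\mathbf w$.

**MIRA** If $\hat{\mathbf y}\ne\mathbf y$, 1-best MIRA adds $\tau\Phi_{\mathbf y,\hat{\mathbf y}}(\mathbf x)$, where

$$\tau=\frac{\Delta(\mathbf y,\hat{\mathbf y})-\mathbf w^T\Phi_{\mathbf y,\hat{\mathbf y}}(\mathbf x)}{\|\Phi_{\mathbf y,\hat{\mathbf y}}(\mathbf x)\|^2}.$$

**Loss-Augmented Perceptron** This variant adds $\Phi_{\mathbf y,\bar{\mathbf y}}(\mathbf x)$ at every visit. It is subgradient descent with unit step on the hinge loss defined below.

An algorithm has *converged* after an epoch with no update. Its *averaged* version returns the mean of its iterates.

### 2.2 Structural SVM

The hinge loss of an example is $\xi(\mathbf w)=\max_{\mathbf y'}[\Delta(\mathbf y,\mathbf y')-\mathbf w^T\Phi_{\mathbf y,\mathbf y'}(\mathbf x)]$. It is convex, $R$-Lipschitz and at least $\Delta(\mathbf y,\hat{\mathbf y})$. A *zero-loss model* has $\xi_i(\mathbf w)=0$ for every training example $i$, and its margin is $1/\|\mathbf w\|$.

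The L2-loss SSVM minimizes

$$P(\mathbf w)=\tfrac12\|\mathbf w\|^2+C\sum_{i=1}^l\xi_i(\mathbf w)^2.\tag{3}$$

Let $\mathbf w^*$ be the minimizer and $P^*$ the minimum. With $\mathbf w(\alpha)=\sum_{i,\mathbf y}\alpha_{i,\mathbf y}\Phi_{\mathbf y_i,\mathbf y}(\mathbf x_i)$, the dual problem maximizes over $\alpha\ge0$ the function

$$D(\alpha)=\sum_{i,\mathbf y}\alpha_{i,\mathbf y}\Delta(\mathbf y_i,\mathbf y)-\tfrac12\|\mathbf w(\alpha)\|^2-\frac1{4C}\sum_i\Big(\sum_{\mathbf y}\alpha_{i,\mathbf y}\Big)^2.\tag{4}$$

Its maximum is $P^*$, and every maximizer gives $\mathbf w(\alpha)=\mathbf w^*$. The algorithms DCD-Light and DCD-SSVM of Chang and Yih (2013) start at $\alpha=0$ and never decrease $D$. **We fix $C=1/(2R^2)$ throughout.**

### 2.3 Generalization

**Upper Bounds** The margin bound of Collins (2001) contains the logarithm of the number of outputs. Later bounds use the feature norm of a single position (Taskar et al., 2004; McAllester, 2007; Cortes et al., 2016). When different positions use different features, that norm is about $R/\sqrt N$, and these bounds still ask for about $\kappa N$ examples.

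We use the following case of Theorem 2 of Mustafa et al. (2021), with one factor and the Euclidean norm. Suppose that $\|\Phi\|\le\Psi$ and that there are $d$ outputs. With probability $1-\delta$, every zero-loss model of norm at most $\Lambda$ has

$$\mathbb E\,\Delta(\mathbf y,\hat{\mathbf y})=O\Big(\frac{\Psi\Lambda\log l\sqrt{\log(ld(2+\Psi\Lambda))}+N\sqrt{\log(2/\delta)}}{\sqrt l}\Big).$$

Subtracting the features of a fixed labeling gives $\Psi\le2R$. Taking $\Lambda=2B$ and $d=k^N$ then gives the second upper bound in Table 1. The same paper uses stability to remove the dependence on $d$ for exact regularized minimizers. It does not show that the gap between its two bounds is real.

**Lower Bounds** In stochastic convex optimization, regularized minimizers can generalize when other empirical minimizers do not (Shalev-Shwartz et al., 2009). Daniely and Shalev-Shwartz (2014) give gaps between learners in multiclass problems with unrestricted features. Feldman (2016) builds a bad minimizer from a codeword that marks the unseen examples. Briët et al. (2017) use locally decodable codes to defeat uniform laws of large numbers. Sec. 4.3 combines these last two ideas inside a Viterbi decoder.

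Amir et al. (2021) and Vansover-Hager et al. (2025) steer gradient methods to overfit on specially designed convex losses. Recording the sample in the iterate and exploiting it later is an idea from that line of work. Here it must be done with a chain model on separable data, where a mistake bound limits the total number of updates.

## 3 Test Error of Structural SVM Solutions

We call $\mathbf w$ *$\epsilon$-accurate* if $P(\mathbf w)\le P^*+\epsilon$, or if $\mathbf w=\mathbf w(\alpha)$ with $\alpha\ge0$ and $D(\alpha)\ge P^*-\epsilon$. Once a DCD iterate meets the second condition, all later iterates do.

We also analyze Algorithm 1, which continues from any dual solution with one DCD-Light pass over $m$ reserved examples.

> **Algorithm 1** A final pass over reserved examples. The input $\alpha\ge0$ is computed from examples $1,\dots,l$ only.
>
> 1. $\mathbf w_0\leftarrow\mathbf w(\alpha)$
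> 2. **for** $j=1,\dots,m$, with $i=l+j$:
>    - solve Eq. (2) for example $i$ at $\mathbf w_{j-1}$ to get $\bar{\mathbf y}$
>    - $\alpha_{i,\bar{\mathbf y}}\leftarrow\xi_i(\mathbf w_{j-1})\big/\big(\|\Phi_{\mathbf y_i,\bar{\mathbf y}}(\mathbf x_i)\|^2+\frac1{2C}\big)$
>    - $\mathbf w_j\leftarrow\mathbf w_{j-1}+\alpha_{i,\bar{\mathbf y}}\Phi_{\mathbf y_i,\bar{\mathbf y}}(\mathbf x_i)$
> 3. **return** $\bar{\mathbf w}=\frac1m\sum_{j=0}^{m-1}\mathbf w_j$

**Theorem 1.** *Consider a separable task of complexity $\kappa$.*

*(a) If a learner always returns an $\epsilon$-accurate $\mathbf w$, then*

$$\mathbb E\,\mathrm{err}(\mathbf w)\le2\sqrt{\frac\kappa{l+1}}+\frac{R\sqrt{2\epsilon}}N.$$

*(b) If the input of Algorithm 1 always satisfies $D(\alpha)\ge P^*-\epsilon$, then*

$$\mathbb E\,\mathrm{err}(\bar{\mathbf w})\le\sqrt{\frac{8\kappa}{l+1}+\frac{4R^2\epsilon}{mN^2}}.$$

The proof combines leave-one-out stability (Bousquet and Elisseeff, 2002; Zhang, 2003) with the dual view of online learning (Shalev-Shwartz and Singer, 2006).

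*Proof.* Take a sample of size $j$. Let $P_{-i}$ be the objective without example $i$, with minimizer $\mathbf w_{-i}$. By optimality of $\mathbf w^*$, the function $P_{-i}$ has a subgradient at $\mathbf w^*$ of norm at most $2CR\,\xi_i(\mathbf w^*)=\xi_i(\mathbf w^*)/R$. Since $P_{-i}$ is 1-strongly convex, this also bounds $\|\mathbf w^*-\mathbf w_{-i}\|$. Hence $\xi_i(\mathbf w_{-i})\le2\xi_i(\mathbf w^*)$. As $P^*\le P(\mathbf u)\le B^2/2$,

$$C\sum_{i=1}^j\xi_i(\mathbf w_{-i})^2\le4P^*\le2B^2.\tag{5}$$

(a) By Eq. (5) with $j=l+1$ and exchangeability, the optimum for $l$ examples has expected squared test hinge loss at most $4R^2B^2/(l+1)$.

An $\epsilon$-accurate $\mathbf w$ satisfies $\frac12\|\mathbf w-\mathbf w^*\|^2\le\epsilon$. In the primal case this is strong convexity. In the dual case it follows by expanding the concave quadratic $D$ around its maximizer. Jensen's inequality and the Lipschitz bound on $\xi$ now give (a).

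(b) Let $\bar P_j$ be the expected optimal value for $j$ examples. We have $P^*\le P_{-i}(\mathbf w_{-i})+C\xi_i(\mathbf w_{-i})^2$, so Eq. (5) gives $\bar P_j-\bar P_{j-1}\le2B^2/j$.

Adding an example with zero dual variables leaves $D$ unchanged. The update in Algorithm 1 then raises $D$ by

$$\frac{\xi_i(\mathbf w_{j-1})^2}{2(\|\Phi_{\mathbf y_i,\bar{\mathbf y}}(\mathbf x_i)\|^2+R^2)}\ge\frac{\xi_i(\mathbf w_{j-1})^2}{4R^2}.$$

By weak duality, the expected total increase is at most $\bar P_{l+m}-\bar P_l+\epsilon\le2B^2m/(l+1)+\epsilon$. Example $l+j$ is independent of $\mathbf w_{j-1}$, and $\xi^2$ is convex. So the expected squared test hinge loss of $\bar{\mathbf w}$ is at most $8R^2B^2/(l+1)+4R^2\epsilon/m$, which gives (b). ∎

By (a), error $1/5$ is reached when $l\ge400\kappa$ and $\epsilon\le N^2/(200R^2)$. In (b), any DCD iterate satisfies the hypothesis with $\epsilon=B^2/2$. Thus DCD followed by Algorithm 1 has expected error at most $\sqrt{8\kappa/(l+1)+2\kappa/m}$ after *any* number of passes.

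No learner can do with $o(\kappa)$ examples. Take $J=\lfloor\kappa\rfloor$ equally likely sentences. Each has a private feature that takes the value $1/N$ at every position labeled 1, and a fair coin decides whether its true labeling is all 0 or all 1. Then $R=1$ and $B^2=JN^2$, and with $l\le J/2$ the expected error is at least $1/4$.

## 4 Comparisons with Other Learners

### 4.1 Tasks

A *plain token with vector* $\mathbf a$ is a position whose feature vector is $\mathbf a$ under the true label and zero under the others. Its *score* is $\mathbf w^T\mathbf a$. Decoding labels it correctly if the score is above 0 and wrongly if it is below 0. For loss-augmented inference the threshold is 1. In the constructions, each named feature is a distinct coordinate vector.

Our tasks are built from small sets of sentences. A set of $M$ labeled sentences is a *$\beta$-trap* for an algorithm if the following holds. Run the algorithm to convergence on any nonempty list of at most $M/32$ of them, with repetitions allowed and any order in each epoch. Then on each sentence missing from the list, every maximizer in Eq. (1) is wrong at $\beta N$ or more positions.

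**Lemma 1.** *Suppose that $M\ge1024$ sentences are separable with complexity $\kappa_0$ and form a $\beta$-trap for an algorithm of Sec. 2.1. Let $\kappa\ge2\kappa_0$ and $1\le l\le\kappa M/(256\kappa_0)$. Then there is a task of complexity at most $\kappa$ on which the converged algorithm has expected error at least $0.7\beta$. The same bound holds for the averaged algorithm in the limit of many epochs.*

*Proof.* Use the uniform distribution on $J=\lceil128l/M\rceil$ copies of the trap with disjoint features. The complexity is $J\kappa_0\le\kappa$, and the algorithm acts on each copy separately.

A test sentence has at least $\beta N$ errors unless one of three events occurs.

- Its copy receives more than $M/32$ training examples. By Markov's inequality, this has probability at most $1/4$.
- Its copy receives none. This is impossible if $J=1$. Otherwise $l/J\ge M/256\ge4$, so the probability is at most $e^{-4}$.
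- The sentence is in the training set. This has probability at most $l/(JM)\le1/128$.

These probabilities sum to less than $0.3$.

The averaged vector tends to the converged vector. Close enough to that limit, every maximizer in Eq. (1) is also a maximizer at the limit. ∎

### 4.2 Perceptron and MIRA

**Theorem 2.** *Let $N\ge32$, $\kappa\ge128$ and $1\le l\le2^{-14}\kappa N^2$. There is a separable two-label task of complexity at most $\kappa$ on which Perceptron and 1-best MIRA, run to convergence in any orders, both have expected error at least $0.6$. So do their averaged versions in the limit of many epochs.*

Most tokens in the construction are never mislabeled during training, so the feature that predicts them is never learned. This is an extreme case of the weight undertraining described by Sutton et al. (2006). Meanwhile, a slow conflict between two other tokens moves a shared weight, and only memorized sentences are protected from it.

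*Proof.* Let $M=N^2$ and $\theta=M^{-1/2}$. The features are $\mathbf z,\mathbf c,\mathbf g,\mathbf f,\mathbf e_1,\dots,\mathbf e_M$, and all tokens are plain. Sentence $i$ has four *control* tokens with true label 1 and vectors

$$\mathbf z+\theta\mathbf c,\qquad-\mathbf z+\theta\mathbf c,\qquad\tfrac12\mathbf z+\mathbf g,\qquad\mathbf e_i.$$

It also has $N-4$ *body* tokens with true label 0 and vector

$$\theta\big(\mathbf f+\tfrac18\mathbf g+2\mathbf e_i-\theta\mathbf c\big).$$

Ties go to label 0, so a zero score is an error on control tokens only.

The vector $\mathbf u=\theta^{-1}(\mathbf c+\mathbf f)+\mathbf g+\sum_i\mathbf e_i$ gives every token a score of at least 1, and $\|\mathbf u\|^2\le4M$. The coordinates of $\Phi_{\mathbf y,\mathbf y'}$ on $\mathbf z,\mathbf c,\mathbf g,\mathbf f,\mathbf e_i$ are at most $\frac32,2\theta,\frac98,1,3$ in absolute value. So we may take $R=4$ and $\kappa_0=64$. By Lemma 1, it suffices to show that the sentences form a $\frac78$-trap.

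**First Visit** Exactly the control tokens are wrong. The new weight vector is $\tau_1(\frac12\mathbf z+\mathbf g+\mathbf e_i+2\theta\mathbf c)$, where $\tau_1=1$ for Perceptron and $\tau_1=4/(\frac94+4\theta^2)$ for MIRA. In both cases $1\le\tau_1\le2$.

**Later Visits** Put $\zeta=|\mathbf w^T\mathbf z|$ and $p=\theta\,\mathbf w^T\mathbf c$. We claim that after $t\ge1$ visits:

1. $\mathbf w^T\mathbf f=0$ and $\mathbf w^T\mathbf g=\tau_1$.
2. $\mathbf w^T\mathbf e_i\ge0.9$ if sentence $i$ has been visited, and $\mathbf w^T\mathbf e_i=0$ otherwise.
3. $0<p\le\min(4t\theta^2,\,1.1)$.
4. $(1-p)/2\le\zeta\le1$, and $\zeta=\frac12$ for Perceptron.

These hold for $t=1$. Consider the next visit, to sentence $i$. Let $\chi=1$ if this sentence is new and $\chi=0$ otherwise.

The third control token has score at least $\tau_1-\frac12>0$. The body score is

$$\theta\big(\tau_1/8+2\,\mathbf w^T\mathbf e_i-p\big).\tag{6}$$

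If $\chi=0$, this is positive by claims 2 and 3. If $\chi=1$, we are in the first epoch, so $t<M/32$ and $p<\frac18$, and it is again positive. The fourth control token is wrong exactly when $\chi=1$.

If $\zeta<p$, the first two tokens are correct. The update adds $\chi\mathbf e_i$, and the claims persist.

If $\zeta\ge p$, exactly one of the first two tokens is wrong. A step of size $\tau$ gives new values $p'=p+\theta^2\tau$ and $\zeta'=|\tau-\zeta|$, and adds $\chi\tau$ to the weight of $\mathbf e_i$. For Perceptron, $\tau=1$ and $\zeta'=\frac12$. For MIRA,

$$\tau=\frac{1+\chi+\zeta-p}{1+\chi+\theta^2}\in[0.9,2],\qquad
\tau-\zeta=\begin{cases}1-p'&\text{if }\chi=0,\\[2pt]1-(\zeta+p')/2&\text{if }\chi=1.\end{cases}$$

Since $p\le\zeta\le1$, we have $p'\le1+2\theta^2\le1.1$. Both cases give $(1-p')/2\le\zeta'\le1$. This proves the claims.

**Convergence** The algorithms converge by the mistake bounds recalled below. At convergence $p>\zeta\ge(1-p)/2$, so $p>\frac13>\tau_1/8$. For an unseen sentence, Eq. (6) is then negative, and all $N-4\ge\frac78N$ body tokens are wrong. ∎

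The failure does not need many epochs. While $p\le\frac13$, claim 4 gives $\zeta\ge p$, so each visit adds at least $0.9\theta^2$ to $p$. With one copy of the trap and $l=M/32$, the last iterate therefore mislabels the body of every unseen sentence from the end of epoch 16 onward.

The later epochs are the cause. In the first epoch, Perceptron makes $\sum\Delta\le\mathbf u^T\mathbf w\le BR\sqrt l$ token errors on any separable task. If the order is independent of the data, a random iterate of that epoch has expected error at most $\sqrt{\kappa/l}$. Theorem 2 thus does not apply to early stopping on held-out data.

**Tightness** Both algorithms make at most $U=R^2B^2=\kappa N^2$ updates. For Perceptron this is the bound of Collins (2002). Each MIRA update projects $\mathbf w$ onto a halfspace that contains $\mathbf u$ and lies at distance at least $1/R$, so it lowers $\|\mathbf w-\mathbf u\|^2$ by at least $1/R^2$.

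The converged vector labels the training set correctly and is determined by the sequence of examples that caused updates. A union bound over these sequences (Littlestone and Warmuth, 1986) gives $\Pr[\mathrm{err}>\gamma]\le(l+1)^Ue^{-\gamma(l-U)}$. This is the third upper bound in Table 1.

**Balanced Features** The construction gives a few tokens much larger features than the rest. Suppose we forbid this by requiring $\|\Phi_{\mathbf y,\mathbf y'}\|^2\le R^2\Delta(\mathbf y,\mathbf y')/N$. The mistake bounds then improve to $U=\kappa N$. The proof above with $M=N\ge1024$ meets the requirement with $R^2=O(N)$ and $\kappa_0=O(1)$, and its dynamics are unchanged. So the gap in this case is a factor $N$, again tight up to logarithms.

### 4.3 Large Margin Models

Perceptron and 1-best MIRA stop without enforcing a margin. We now ask whether enforcing it is enough. Our tool is the standard low-degree extension code (Babai et al., 1991).

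**Lemma 2.** *Let $r\ge2$, $Q=2^r$, $q=Q-1$, $L=Q^r$ and $M=\lfloor Q/r\rfloor^r$. There is a map $E:\{0,1\}^M\to\{0,1\}^L$, computed by a circuit of $O(LQr^3)$ gates of fan-in at most two, with the following property. For each $i\le M$ there are $(L-1)/q$ disjoint sets of $q$ coordinates, and each such set $A$ satisfies $\bigoplus_{j\in A}E_j(b)=b_i$ for all $b$.*

*Proof.* Fix $H\subset\mathbb F_Q$ of size $\lfloor Q/r\rfloor$. Index message bits by $H^r$ and code bits by $\mathbb F_Q^r$. Let $\psi_b$ be the polynomial of degree below $|H|$ in each variable that equals $b$ on $H^r$. Its total degree is at most $Q-2$. Set $E_j(b)=\lambda(\psi_b(j))$, where $\lambda:\mathbb F_Q\to\mathbb F_2$ is $\mathbb F_2$-linear and $\lambda(1)=1$.

A univariate polynomial of degree at most $Q-2$ sums to zero over $\mathbb F_Q$. Hence the code bits on every line have parity zero. The lines through $i$, with $i$ removed, are the required sets.

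To compute $\psi_b$ everywhere, extend one coordinate at a time from $H$ to $\mathbb F_Q$. Each of the $r$ rounds forms at most $L$ fixed linear combinations of $|H|$ field elements, and each combination takes $O(Qr^2)$ gates. ∎

As $r\to\infty$, we have $Q=L^{o(1)}$ and $M\ge L/(2r)^r=L^{1-o(1)}$.

**Theorem 3.** *For infinitely many $N$ there are $M=N^{1-o(1)}$ labeled sentences over three labels with the following properties. Each position activates at most one indicator feature, and the sentences are separable with $R^2=2N$ and $\kappa\le3$. For every subset $S$ of them, some $\mathbf w$ with $\|\mathbf w\|^2\le N^{1+o(1)}$ has zero hinge loss on $S$ and mislabels every token of every sentence outside $S$.*

*Proof.* Let $N=L-1$. The labels are $0<1<\mathrm O$, and every true label is $\mathrm O$. Each code coordinate $j$ has features $\mathbf o_j,\mathbf e_{j,0},\mathbf e_{j,1}$.

Sentence $i$ has one *segment* of $q$ positions for each set $\{j_1,\dots,j_q\}$ that Lemma 2 assigns to $i$. Position $t$ of the segment activates:

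- $\mathbf o_{j_t}$, if $y_{t-1}=y_t=\mathrm O$;
- $\mathbf e_{j_t,\,y_{t-1}\oplus y_t}$, if $y_{t-1},y_t\in\{0,1\}$, unless $t=q$ and $y_q=0$;
- nothing, in all other cases.

The first position ignores the preceding label. It activates $\mathbf o_{j_1}$ if $y_1=\mathrm O$ and $\mathbf e_{j_1,y_1}$ otherwise. Segments are therefore decoded independently.

Different positions use different features, so $R^2=2N$. Every wrong label loses its $\mathbf o$ feature, so $\sum_j\mathbf o_j$ is a separator and $\kappa=2L/N\le3$.

Given $S$, let $b_i=0$ for $i\in S$ and $b_i=1$ otherwise. Put

$$\mathbf w=2q\sum_j\mathbf o_j+(2q+1)\sum_j\mathbf e_{j,E_j(b)}.\tag{7}$$

Then $\|\mathbf w\|^2\le8Q^2L$, and the true labeling of a segment scores $2q^2$.

Let $i\in S$. We claim that any other labeling of a segment has a position scoring zero. This is clear if the labeling mixes $\mathrm O$ with other labels, or ends in 0. Otherwise the bits $y_{t-1}\oplus y_t$, with $y_0=0$, have odd parity. The code bits of the segment have even parity, so the two disagree somewhere, and the claim follows. The score of the labeling plus its Hamming loss is thus at most

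$$(q-1)(2q+1)+q=2q^2-1.\tag{8}$$

So the true labeling is the unique maximizer in Eq. (2).

Let $i\notin S$. The code bits of each segment now have odd parity. Labeling the positions by the running parity of these bits scores $2q+1$ at every position. This is the unique best labeling, and it contains no $\mathrm O$. ∎

Under the uniform distribution with $l\le M/2$, this zero-loss model has error at least $\frac12$, although $R^2\|\mathbf w\|^2/N^2=N^{o(1)}$. So the factor $\log d$ in the bound of Sec. 2.3 cannot be replaced by $N^{1-c}$ for any $c>0$, even for chains.

The model is also $N^{1+o(1)}$-accurate, because $P(\mathbf w)=\frac12\|\mathbf w\|^2$. On the same task, Theorem 1(a) shows that accuracy $o(N)$ costs only $o(1)$ in error. Its accuracy requirement is therefore sharp up to $N^{o(1)}$.

### 4.4 The Loss-Augmented Perceptron

One might hope that a simple training algorithm never reaches a vector as special as Eq. (7). We show that its updates can compute the codeword.

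**Theorem 4.** *For infinitely many $N$ there are $\kappa_0=N^{o(1)}$ and $M=N^{1-o(1)}$ with the following property. Let $\kappa\ge2\kappa_0$ and $1\le l\le\kappa M/(256\kappa_0)$. There is a separable three-label task of complexity at most $\kappa$ on which the loss-augmented Perceptron, in any orders, converges to a zero-loss model $\mathbf w$ such that:*

*(a) $\|\mathbf w\|$ is at most $1+o(1)$ times the smallest norm of a zero-loss model;*

*(b) $\mathbb E\,\mathrm{err}(\mathbf w)\ge1/3$;*

*(c) if $l=\lfloor M/128\rfloor$, then $P(\mathbf w)\le(1+o(1))P^*$, while $\mathbb E\,\mathrm{err}(\mathbf w^*)\le N^{-1/2+o(1)}$.*

*Proof.* We use the parameters of Lemma 2 with $r$ large and build a $\frac12$-trap. All true labels are $\mathrm O$. Each sentence has four parts: circuit, segments, start block and padding block.

**Circuit** Consider a circuit whose inputs are a start wire and memory wires $\mu_1,\dots,\mu_M$. The start wire passes through a chain of $M$ copy gates and is then fanned out to $M$ *read* gates. Read gate $i$ takes this signal and $\mu_i$ as inputs and outputs the value of $\mu_i$. The read gates feed the encoder $E$. Code bit $j$ is produced by its own gate on an output wire named $j$.

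After inserting copy gates, we may assume that each gate has one or two inputs and writes its value on at most two wires, and that each wire feeds at most one gate. Output wires feed no gate. There are $L^{1+o(1)}$ gates.

Each wire $\omega$ has features $\mathbf e_{\omega,0},\mathbf e_{\omega,1}$, and each gate $v$ has a feature $\mathbf p_v$. Let $I_v$ and $O_v$ be the input and output wires of $v$. For each assignment $\sigma\in\{0,1\}^{I_v}$, every sentence has a plain token with vector

$$2\Big(\mathbf p_v+\sum_{\omega\in O_v}\mathbf e_{\omega,v(\sigma)}-\sum_{\omega\in I_v}\mathbf e_{\omega,\sigma_\omega}\Big).\tag{9}$$

Sentence $i$ also has one plain *memory token* with vector $2(\mathbf p'_i+\mathbf e_{\mu_i,0}-\mathbf e_{\mu_i,1})$. Let $G$ be the number of these tokens in a sentence, so that $L\le G\le L^{1+o(1)}$.

A wire *carries* $\sigma$ if $\mathbf e_{\omega,\sigma}$ has weight 2 and its other feature has weight 0. It is *empty* if both weights are 0.

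**Segments** Sentence $i$ contains $\rho=\lceil3G/(L-1)\rceil$ repetitions of sentence $i$ from Theorem 3. The features $\mathbf e_{j,\sigma}$ are those of output wire $j$, and within the segments they take the value $q+\frac12$ instead of 1. Weight 2 then gives the score $2q+1$, as in Eq. (7).

**Start Block** Define the desired initial vector $\mathbf w^0$ as follows. It gives weight $2|I_v|-1$ to $\mathbf p_v$, weight 1 to each $\mathbf p'_i$, and weight $2q$ to each $\mathbf o_j$. The start and memory wires carry 1, and all other wires are empty.

At $\mathbf w=0$, Eq. (2) returns the all-0 labeling. Let $\mathbf h_i$ be the contribution of the first two parts of sentence $i$ to the resulting update. The start block has $G$ plain tokens with vector

$$(2V\mathbf g+\mathbf w^0-\mathbf h_i)/G,$$

where $\mathbf g$ is a new feature and $V$ is chosen below.

**Padding Block** This block has $G$ plain tokens with vector $\gamma\mathbf d$, where $\mathbf d$ is a new feature and $\gamma$ is chosen below. The sentence length is $N=3G+\rho(L-1)\le7G$, and the segments make up at least half of it.

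**Norms** On the circuit part, $\Phi_{\mathbf y,\mathbf y'}$ has $\ell_1$ norm $O(\Delta)$ and $\ell_\infty$ norm $O(1)$. On the segments these norms are $O(Q\Delta)$ and $O(Q\rho)$. Hence the first two parts satisfy $\|\Phi_{\mathbf y,\mathbf y'}\|^2\le N^{o(1)}\Delta$. They use $F=O(G)$ features in all. Set

$$V=\max\Big\{\sqrt G,\ 2Q\sqrt F,\ \max_i\|\mathbf w^0-\mathbf h_i\|\Big\}=N^{1/2+o(1)}.$$

The start block contributes a vector of squared norm at most $9V^2\Delta/G$. So the first three parts satisfy $\|\Phi_{\mathbf y,\mathbf y'}\|^2\le s\Delta$ for some $s=N^{o(1)}$.

Let $\mathbf u$ give weight $\frac12$ to each $\mathbf p_v$ and $\mathbf p'_i$, weight 1 to each $\mathbf o_j$, and weight $V$ to $\mathbf g$. It separates the first two parts, and it gives each start token a score of at least $(2V^2-V^2)/G\ge1$.

Put $X=(s+2)\|\mathbf u\|$ and $\gamma=1/(QX)$. Note that $X\ge\sqrt G$. The whole sentences are separated by $\mathbf u+\mathbf d/\gamma$, and we may take $R^2=(s+1)N$. Their complexity is $\kappa_0=N^{o(1)}$.

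The padding block evolves independently of the first three parts. On those parts, each update satisfies $\mathbf w^T\Phi_{\mathbf y,\bar{\mathbf y}}\le\Delta$. Their weights $\mathbf w'$ therefore obey

$$\|\mathbf w'\|^2\le(s+2)\sum\Delta\le(s+2)\,\mathbf u^T\mathbf w',$$

where the sum runs over all updates so far. Thus $\|\mathbf w'\|\le X$, and the number of these updates is finite. The weight of $\mathbf d$ increases only while it is at most $1/\gamma$, by at most $\gamma G\le X$ at a time. So on every training list the algorithm converges to a zero-loss model with

$$\|\mathbf w\|\le1/\gamma+2X=(1+2/Q)/\gamma.\tag{10}$$

**Dynamics** Take a nonempty list of at most $M/32$ sentences. Let $b_i=0$ if sentence $i$ is listed and $b_i=1$ otherwise. By construction, the first visit sets $\mathbf w'=2V\mathbf g+\mathbf w^0$. We first describe the later updates of the circuit part, and then check that the segments and the start block never interfere.

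A gate *fires* when one of its tokens is labeled wrongly by Eq. (2). Before $v$ fires, its output wires are empty, so token (9) has score

$$4|I_v|-2-4\,\big|\{\omega\in I_v:\omega\text{ carries }\sigma_\omega\}\big|.$$

This is $-2$ if all inputs carry the values $\sigma$, and at least 2 otherwise. So $v$ fires at the first visit at which all its inputs carry values, and exactly one of its tokens is wrong. The update empties the inputs, writes $v(\sigma)$ on the outputs, and raises the weight of $\mathbf p_v$ to $2|I_v|+1$. All tokens of $v$ score at least 2 from then on. Gates that fire at the same visit touch different wires.

The chain of copy gates advances one gate per visit, so no read gate fires during the first $M$ visits. Meanwhile, the memory token of a listed sentence $i$ has score $-2$ when that sentence is next visited. Its update changes $\mu_i$ from 1 to 0, and its score is at least 2 afterward. All these changes happen within two epochs, which is at most $M/16$ visits. The read gates therefore output $b$, and output wire $j$ is empty until it comes to carry $E_j(b)$.

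At every moment of this process, the segment scores are those of Eq. (7), with some code features possibly still at zero. By Eq. (8), the true labeling is the unique loss-augmented maximizer on the segments of every listed sentence. All weights of the first two parts stay in $[0,2Q]$, so each start token scores at least $(4V^2-V^2)/G\ge3$. By induction on the visits, neither part causes another update, and the description above is exact.

At convergence the output wires carry $E(b)$. By the proof of Theorem 3, all segment tokens of each unlisted sentence are decoded wrongly. The sentences form a $\frac12$-trap.

**The Three Claims** Lemma 1 gives (b).

For (a), consider the copies used in that lemma. On a copy with no training example, $\mathbf w$ is zero. On any other copy Eq. (10) holds, while every zero-loss model must give $\mathbf d$ weight at least $1/\gamma$. The ratio of the norms is at most $1+2/Q$.

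In (c) there is a single copy. Keeping only the padding block in Eq. (3) gives

$$P^*\ge\min_t\Big[\tfrac12t^2+ClG^2\max(0,1-\gamma t)^2\Big]=\frac1{2\gamma^2}\cdot\frac A{1+A},$$

where $A=lG^2\gamma^2/R^2=N^{1-o(1)}$. With Eq. (10) and $P(\mathbf w)=\frac12\|\mathbf w\|^2$, this gives $P(\mathbf w)\le(1+o(1))P^*$. Finally, Theorem 1(a) bounds the expected error of $\mathbf w^*$ by $2\sqrt{\kappa_0/l}=N^{-1/2+o(1)}$. ∎

## 5 Conclusion

For separable sequence labeling, the worst-case sample complexities of the L2-loss SSVM, of large margin models, and of converged Perceptron and MIRA are roughly $\kappa$, $\kappa N$ and $\kappa N^2$, in the ranges stated in Table 1. Enforcing the margin saves one factor of the sentence length, and accurate optimization saves another. This gives a statistical reason to use solvers, such as DCD, that make steady progress on the dual objective.

Three questions remain open. Theorem 4 needs $\kappa$ to grow slowly with $N$, and we do not know the gap for bounded $\kappa$. Our tasks do not include the usual input-independent transition counts, and Theorems 3 and 4 let transition features depend on the input, so we would like to know what holds for the standard discriminative HMM features. Finally, we do not know whether early DCD iterates can overfit when no examples are reserved.
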